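# GLOBAL AND SUPERLINEAR CONVERGENCE OF A MODIFIED SQP METHOD WITHOUT BOUNDS ON THE BFGS MATRICES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Global convergence theorems for line search sequential quadratic programming (SQP), including one of Z. Wan, commonly assume that the Hessian approximations are bounded and uniformly positive definite. We remove this assumption for a modified SQP method whose matrices come from damped BFGS updates and are never reset or truncated. For continuously differentiable nonconvex programs, every cluster point is a KKT point whenever the penalty parameter stays bounded. It does stay bounded if the iterates are bounded and no cluster point is an infeasible stationary point or a feasible point violating the Mangasarian–Fromovitz condition. If, in addition, one cluster point satisfies linear independence and strong second order sufficiency, with Lipschitz second derivatives nearby, then the whole sequence converges Q-superlinearly. The Hessian of the Lagrangian may be indefinite. We also show that the unmodified Han–Powell method can converge to a nonstationary point of a convex program.

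*Key words and phrases:* Nonlinear programs, Sequential quadratic programming, BFGS update, Global convergence, Superlinear convergence.

*2020 Mathematics Subject Classification.* 90C30, 90C53, 90C55.

## 1. Introduction

This paper concerns the program

$$\min\ f(x)\quad\text{s.t.}\quad g(x)\ge 0,\ h(x)=0, \tag{1.1}$$

with $f:\mathbb R^n\to\mathbb R$, $g:\mathbb R^n\to\mathbb R^l$ and $h:\mathbb R^n\to\mathbb R^m$ of class $C^1$. At an iterate $x$, an SQP method takes a symmetric positive definite matrix $B$ and computes a direction from

$$\min\ \nabla f(x)^Td+\tfrac12 d^TBd\quad\text{s.t.}\quad g(x)+g'(x)d\ge0,\ h(x)+h'(x)d=0. \tag{1.2}$$

It then searches along $d$ to reduce a merit function. We use

$$\theta_\rho(x)=f(x)+\rho v(x),\qquad v(x)=\sum_{i=1}^l\max\{-g_i(x),0\}+\|h(x)\|_1 .$$

Han [11] proved global convergence of such a method, and Burke and Han [4] dealt with inconsistent subproblems. Wan [23] obtained consistent subproblems by means of slack variables and a least squares problem. His Theorem 3.3 states that every cluster point is a generalized stationary point, under two assumptions on the run:

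- **(A₁)** $\alpha I\preceq B_k\preceq\beta I$ for all $k$, with constants $0<\alpha<\beta$;
- **(A₂)** the penalty parameters are eventually constant.

Ways to dispense with (A₂) are known; see [4] and Burke, Curtis and Wang [3]. Bounds of type (A₁) persist, for instance in [3] and in the recent papers [17, 24]. However, the usual choice of $B_k$, Powell's damped BFGS update [19], does not guarantee them. Enforcing them by resetting $B_k$ discards the information on which fast convergence depends.

For unconstrained problems, the BFGS method converges on convex functions [18] and can fail on nonconvex ones [8, 15]. Li and Fukushima [12, 13] obtain $\liminf\|\nabla f(x^k)\|=0$ for Lipschitz gradients by shifting the secant vector or by updating cautiously. Liu and Li [14] use cautious updating in SQP. Byrd and Nocedal [6] treat equality constraints by updating only a reduced Hessian. Trust region theory permits $\|B_k\|=O(k)$ [25], a bound that BFGS matrices need not satisfy on nonconvex problems.

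The local theory of full positive definite updates has a related gap; see [2]. Powell [20] proves R-superlinear convergence after assuming convergence and bounds on the matrices. Tapia's augmented update [22] is locally Q-superlinear if its parameter exceeds an unknown threshold. The work closest to ours is that of Byrd, Tapia and Zhang [7], for equality constraints. They choose the parameter without knowing the threshold, and show that convergence, if it occurs, is R-superlinear.

We prove the following results, none of which assumes a bound on $B_k$ or $B_k^{-1}$.

1. For $C^1$ data, every cluster point of our method is a KKT point if the penalty parameter is bounded. If it is unbounded, each cluster point of the iterates at which it grows is an infeasible stationary point or violates the Mangasarian–Fromovitz condition (Theorem 3.3).
2. Suppose the penalty parameter is bounded and one cluster point satisfies linear independence and strong second order sufficiency, with Lipschitz second derivatives nearby. Then the whole sequence converges Q-superlinearly (Theorem 4.4). Strict complementarity, a good initial matrix and the Dennis–Moré condition are not assumed.
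3. Some modification is necessary: the Han–Powell method can fail on a $C^2$ convex program with a Slater point (Proposition 3.6).

To our knowledge, results 1 and 2 have not been obtained together for a full-space BFGS SQP method. They rest on two observations. Short steps near a nonstationary point cannot increase the trace of $B_k$. Also, the augmentation parameter can be driven by the secant errors in such a way that its own boundedness forces these errors to be square summable.

Our algorithm differs from that of [23], and it prescribes the matrices. Remark 3.4 covers arbitrary matrices that are bounded above.

## 2. Algorithm and its Validity

Norms without a subscript are Euclidean or spectral. The letter $C$ denotes positive constants that do not depend on $k$ and may change from line to line. Put

$$c=(-g,h),\qquad \Lambda_\rho=[0,\rho]^l\times[-\rho,\rho]^m,\qquad \pi(z)=\max_{\lambda\in\Lambda_1}\lambda^Tz,$$

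so that $v=\pi\circ c$. Let $L(x,\lambda)=f(x)+\lambda^Tc(x)$, with derivatives always taken in $x$. For $\lambda\in\Lambda_\rho$, a termwise comparison gives

$$\gamma_\rho(x,\lambda):=\theta_\rho(x)-L(x,\lambda)\ \ge\ (\rho-\|\lambda\|_\infty)v(x)+\sum_{i\le l}\lambda_i\max\{g_i(x),0\}\ \ge 0. \tag{2.1}$$

We measure stationarity by the continuous function $\chi_\rho\ge0$ defined by

$$\chi_\rho(x)^2=\min_{\mu\in\Lambda_\rho}\big\{\|\nabla L(x,\mu)\|^2+\rho\gamma_\rho(x,\mu)\big\}. \tag{2.2}$$

For $\Delta\in(0,\infty]$, the subproblem is

$$\min\ \nabla f(x)^Td+\tfrac12d^TBd+\rho\,\pi\big(c(x)+c'(x)d\big)\quad\text{s.t.}\quad\|d\|_\infty\le\Delta. \tag{2.3}$$

It has a unique solution, and slack variables turn it into a consistent quadratic program. The decrease predicted by the linearization is

$$D(d)=\rho v(x)-\nabla f(x)^Td-\rho\,\pi\big(c(x)+c'(x)d\big).$$

Finally, let $\omega(t)=\min\{t,t^{3/2}\}$.

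**Step 0.** (Initialization) Take $\rho_0\ge1$, $a_0\ge1$, $\sigma\in(0,\frac12)$, $\tau\in(0,1)$, $\eta\in(0,\frac18]$, any $x^0$, and any symmetric $B_0\succ0$. Put $k=0$.

**Step 1.** (Penalty update) Compute $\chi_k=\chi_{\rho_k}(x^k)$ and a minimizer $\mu^k$ in (2.2). If $\chi_k\le1/\rho_k$ and $\|\mu^k\|_\infty>\rho_k/2$, put $\rho_{k+1}=2\rho_k$, keep $x,B,a$ unchanged, increase $k$, and repeat Step 1. Otherwise put $\rho_{k+1}=\rho_k$, and stop if $\chi_k=0$.

**Step 2.** (Search direction) Solve (2.3) with $x^k,B_k,\rho_k$ and $\Delta=\infty$. As long as the solution violates

$$D(d)\ge\eta\,\omega(\chi_k)\|d\|_\infty, \tag{2.4}$$

put $\Delta=\|d\|_\infty/2$ and solve again. Let $d^k$ be the last solution and $D_k=D(d^k)$. Call the iteration *exceptional* if a finite $\Delta$ was used or if $\|d^k\|^2>\chi_k$.

**Step 3.** (Line search) Let $\mathcal A_k$ consist of the indices $i>l$ and the indices $i\le l$ with $g_i(x^k)\le\sqrt{\chi_k}$. Let $\hat d^k$ be the least squares solution of least norm of

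$$\nabla c_i(x^k)^T\hat d=c_i(x^k)+\nabla c_i(x^k)^Td^k-c_i(x^k+d^k),\qquad i\in\mathcal A_k. \tag{2.5}$$

Replace $\hat d^k$ by $0$ if $\|\hat d^k\|>\|d^k\|$. Let $t_k$ be the first $t\in\{1,\tau,\tau^2,\dots\}$ with

$$\theta_{\rho_k}(x^k+td^k+t^2\hat d^k)\le\theta_{\rho_k}(x^k)-\sigma tD_k. \tag{2.6}$$

Put $s^k=t_kd^k$ and $x^{k+1}=x^k+s^k+t_k^2\hat d^k$.

**Step 4.** (Matrix update) Put

$$W_k=h'(x^k)^Th'(x^k)+\sum_{i\le l}\mu_i^k\nabla g_i(x^k)\nabla g_i(x^k)^T,$$

$$y^k=\nabla L(x^{k+1},\mu^k)-\nabla L(x^k,\mu^k)+a_kW_ks^k.$$

Write $s,y,B$ for $s^k,y^k,B_k$. If $s^Ty<0$, put $B_{k+1}=B$. Otherwise put

$$B_{k+1}=B-\frac{Bss^TB}{s^TBs}+\frac{\bar y\bar y^T}{s^T\bar y},\qquad \bar y=\vartheta y+(1-\vartheta)Bs, \tag{2.7}$$

where $\vartheta=1$ if $s^Ty\ge0.2\,s^TBs$, and $\vartheta=0.8\,s^TBs/(s^TBs-s^Ty)$ if not.

**Step 5.** (Augmentation update) Put $\varepsilon_k=1$ at an exceptional iteration, and $\varepsilon_k=\min\{1,\|y^k-B_ks^k\|/\|s^k\|\}$ at any other. Set

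$$a_{k+1}=\begin{cases}a_k+\varepsilon_k^2/a_k^2,&\text{if }a_k\le\ln(1/\chi_k),\\ a_k,&\text{otherwise.}\end{cases} \tag{2.8}$$

Increase $k$ and return to Step 1.

Several ingredients are borrowed. Subproblem (2.3) is Fletcher's [10], and (2.4) is a form of the classical angle test. The search along a corrected arc is due to Mayne and Polak [16], and $\mathcal A_k$ follows [9]. The damping is Powell's [19], and $y^k$ is a weighted form of Tapia's vector [22].

Test (2.4) alone does not prevent a large $B_k$ from producing arbitrarily short steps. That will be excluded by the update itself.

If the algorithm stops, then $x^k$ is a KKT point by (2.1).

**Lemma 2.1.** *Let $d$ solve (2.3) and put $D=D(d)$. Then $D\ge d^TBd$, and, with $D/\infty=0$,*

$$\chi_\rho(x)\le\|Bd\|+D/\Delta+\sqrt{\rho D}, \tag{2.9}$$

$$D\le\gamma_\rho(x,\mu)-\nabla L(x,\mu)^Td\qquad\text{for all }\mu\in\Lambda_\rho. \tag{2.10}$$

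*Proof.* Put $z=c(x)+c'(x)d$. The optimality conditions give $\lambda\in\Lambda_\rho$ and $\nu\in\mathbb R^n$ with

$$\nabla L(x,\lambda)+Bd+\nu=0,\qquad \rho\pi(z)=\lambda^Tz. \tag{2.11}$$

Here $\nu=0$ if $\Delta=\infty$, and $\nu^Td=\Delta\|\nu\|_1$ otherwise. Hence

$$D=\gamma_\rho(x,\lambda)+d^TBd+\nu^Td, \tag{2.12}$$

and all three terms are nonnegative. Inserting $\lambda$ in (2.2) gives (2.9). Inequality (2.10) follows from $\rho\pi(z)\ge\mu^Tz$. □

**Lemma 2.2.** *Steps 2 and 3 are finite, $d^k\ne0$, and*

$$\chi_k/2\le\|B_kd^k\|+\sqrt{\rho_kD_k}, \tag{2.13}$$

$$\theta_{\rho_k}(x^k)-\theta_{\rho_k}(x^{k+1})\ge\sigma t_kD_k\ge\frac{\sigma\eta}{\sqrt n}\,\omega(\chi_k)\|s^k\|,\qquad\|x^{k+1}-x^k\|\le2\|s^k\|. \tag{2.14}$$

*If $K^{-1}I\preceq B_k\preceq KI$ with $K\ge\rho_k$ and $2K\sqrt{\chi_k}\le1$, the iteration is not exceptional.*

*Proof.* If (2.4) fails for a finite $\Delta$, then $D<\chi_k\Delta/8$, and (2.9) gives

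$$\tfrac78\chi_k\le\sqrt n\,\|B_k\|\Delta+\sqrt{\rho_k\chi_k\Delta}.$$

This is impossible for small $\Delta$, so Step 2 is finite.

If the first solution is accepted, (2.13) follows from (2.9). Otherwise let $d'$ be the last rejected solution and $\Delta=\|d'\|_\infty/2$. The vector $d^k$ is feasible for the problem solved by $d'$. Therefore

$$\tfrac12D_k\le D_k-\tfrac12(d^k)^TB_kd^k\le D(d')<\chi_k\Delta/4,$$

and (2.9) again gives (2.13). Since $D(0)=0$, we have $d^k\ne0$, and so $D_k>0$.

By concavity, $D(td^k)\ge tD_k$ for $t\in[0,1]$. The left side of (2.6) is thus at most $\theta_{\rho_k}(x^k)-tD_k+o(t)$, and Step 3 is finite. Now (2.14) follows from (2.4), (2.6) and $\|\hat d^k\|\le\|d^k\|$.

For the last claim, let $d$ be the solution for $\Delta=\infty$. Both $\|d\|$ and $\|B_kd\|$ are at most $\sqrt{KD}$, so (2.9) gives $\chi_k\le2\sqrt{KD}$. Hence $D\ge\chi_k\|d\|/(2K)\ge\chi_k^{3/2}\|d\|$, and (2.4) holds. By (2.10) with $\mu=\mu^k$,

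$$\|d\|^2/K\le D\le\chi_k^2+\chi_k\|d\|.$$

This yields $\|d\|\le2K\chi_k\le\sqrt{\chi_k}$. □

The next lemma takes the place of (A₁). It needs no bound on $\|y\|^2/s^Ty$.

**Lemma 2.3.** *Every $B_k$ is positive definite. If $5\|y^k\|\le\|B_ks^k\|$, then $\operatorname{tr}B_{k+1}\le\operatorname{tr}B_k$.*

*Proof.* Only the case $s^Ty\ge0$ needs attention. Then $\vartheta\in[0.8,1]$ and $s^T\bar y\ge0.2\,s^TBs>0$, so (2.7) preserves positive definiteness. Under the hypothesis, $\|\bar y\|\le\|y\|+0.2\|Bs\|\le0.4\|Bs\|$. Consequently

$$\operatorname{tr}B_{k+1}-\operatorname{tr}B=\frac{\|\bar y\|^2}{s^T\bar y}-\frac{\|Bs\|^2}{s^TBs}\le(0.8-1)\frac{\|Bs\|^2}{s^TBs}\le0.\qquad\square$$

## 3. Global Convergence

From now on the algorithm is assumed not to stop. A point $x$ is *stationary for $v$* if some $\lambda\in\Lambda_1$ satisfies

$$c'(x)^T\lambda=0,\qquad\lambda^Tc(x)=v(x). \tag{3.1}$$

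We call $x$ *singular* if $\lambda$ can be taken nonzero. An infeasible point is singular exactly when it is stationary for $v$. A feasible point is singular exactly when the Mangasarian–Fromovitz condition fails there, and it is then a Fritz John point.

We first record a standard trapping argument; compare [1].

**Lemma 3.1.** *Let $x^*$ be a cluster point of $\{x^k\}$, and let $\{\phi_k\}$ be a convergent real sequence. Suppose that $\|x^{k+1}-x^k\|\le\phi_k-\phi_{k+1}$ whenever $k$ is large and $\|x^k-x^*\|<r$. Then $x^k\to x^*$.*

*Proof.* Choose a large $p$ with $\|x^p-x^*\|<r/2$ and $|\phi_p-\phi_k|<r/2$ for all $k\ge p$. By induction and summation, all later iterates lie within $r$ of $x^*$ and their path has finite length. So they converge, and the limit is $x^*$. □

**Lemma 3.2.** *Suppose that $\rho_k=\rho$ for all large $k$. A cluster point $x^*$ with $\chi_\rho(x^*)=0$ is a KKT point, and it has a multiplier $\lambda^*$ with $\|\lambda^*\|_\infty\le\rho/2$.*

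*Proof.* Along a subsequence, $x^k\to x^*$, $\chi_k\to0$ and $\mu^k\to\lambda^*$. Since Step 1 no longer raises the penalty, $\|\lambda^*\|_\infty\le\rho/2$. In the limit, $\nabla L(x^*,\lambda^*)=0$ and $\gamma_\rho(x^*,\lambda^*)=0$. Feasibility and complementarity follow from (2.1). □

**Theorem 3.3.** *Let $f,g,h$ be continuously differentiable. One of the following holds.*

1. *The parameter $\rho_k$ is eventually constant, and every cluster point of $\{x^k\}$ is a KKT point of (1.1).*
2. *We have $\rho_k\to\infty$, and every cluster point of the subsequence with $\rho_{k+1}>\rho_k$ is singular. If $\{f(x^k)\}$ is bounded below, then also every cluster point of the full sequence is stationary for $v$.*

*In particular, if $\{x^k\}$ is bounded and has no singular cluster point, the first alternative holds.*

*Proof.* Suppose first that $\rho_k=\rho$ for all large $k$, and let $x^*$ be a cluster point. By Lemma 3.2 it suffices to exclude $\chi_\rho(x^*)>0$. Assume therefore that $\chi_\rho\ge\epsilon>0$ near $x^*$.

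The values $\theta_\rho(x^k)$ eventually decrease, so they tend to $\theta_\rho(x^*)$. By (2.14), Lemma 3.1 applies with $\phi_k=C\theta_\rho(x^k)$. Thus $x^k\to x^*$, and (2.14) gives $s^k\to0$. Since $\chi_k\ge\epsilon$ for large $k$, rule (2.8) keeps $a_k$ bounded. The $\mu^k$ are bounded too, so continuity of the derivatives gives

$$y^k\to0. \tag{3.2}$$

Next we bound $t_k$ from below. By (2.4), $D_k\ge\kappa\|d^k\|$ for large $k$, with $\kappa>0$. Near $x^*$ the derivatives are uniformly continuous and $\theta_\rho$ is Lipschitz. Hence there is $\delta>0$ such that, for large $k$, $t\le1$ and $t\|d^k\|\le\delta$,

$$\theta_\rho(x^k+td^k+t^2\hat d^k)\le\theta_\rho(x^k)-tD_k+\tfrac12(1-\sigma)\kappa t\|d^k\|+Ct^2\|d^k\|.$$

So (2.6) holds for every such $t$ below a fixed positive number. If $t_k<1$, the value $t_k/\tau$ was rejected, although $\|s^k\|/\tau\le\delta$ for large $k$. Thus $t_k$ is bounded away from zero.

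It follows from (2.14) that $D_k\to0$. By (2.13), $\|B_kd^k\|\ge\epsilon/4$ for large $k$, so $\|B_ks^k\|$ is bounded away from zero. By (3.2) and Lemma 2.3, $\operatorname{tr}B_k$ is eventually nonincreasing. This gives the contradiction

$$\epsilon^2/16\le\|B_kd^k\|^2\le(\operatorname{tr}B_k)\,(d^k)^TB_kd^k\le(\operatorname{tr}B_k)\,D_k\to0. \tag{3.3}$$

Now suppose that $\rho_k\to\infty$. Let $x^k\to x^*$ along indices at which the penalty grows. A further subsequence of $\mu^k/\rho_k$ tends to some $\lambda\in\Lambda_1$ with $\|\lambda\|_\infty\ge\frac12$. Dividing (2.2) by $\rho_k^2$ and passing to the limit gives (3.1) at $x^*$.

Finally, let $f(x^k)\ge\underline f$ for all $k$, and let $x^*$ be a cluster point that is not stationary for $v$. The numbers $\phi_k=(f(x^k)-\underline f)/\rho_k+v(x^k)$ are nonnegative and nonincreasing. Moreover,

$$\chi_\rho(x)^2/\rho^2=\min_{\lambda\in\Lambda_1}\big\{\|\nabla f(x)/\rho+c'(x)^T\lambda\|^2+v(x)-\lambda^Tc(x)\big\}.$$

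So there is $\epsilon>0$ with $\chi_k\ge\epsilon\rho_k>1$ whenever $k$ is large and $x^k$ is near $x^*$. At such an iteration the penalty does not grow, and (2.14) gives $\|x^{k+1}-x^k\|\le C(\phi_k-\phi_{k+1})$. By Lemma 3.1, $x^k\to x^*$. The penalty is then eventually constant, a contradiction. □

**Remark 3.4.** The definition of $y^k$ enters only through (3.2). The theorem therefore also holds with $\hat d^k=0$ and Powell's original vector

$$y^k=\nabla L(x^{k+1},\lambda^k)-\nabla L(x^k,\lambda^k), \tag{3.4}$$

where $\lambda^k$ is the multiplier of the subproblem. By (3.3), it also holds for arbitrary positive definite matrices with $\sup_k\|B_k\|<\infty$.

Lemma 2.3 gives a convergence result even when the directions are never tested.

**Theorem 3.5.** *Replace Step 2 by one solution of (2.3) with $\Delta=\Delta_k$. Here $0<\Delta_0<\infty$, and the bound is halved after Step 4 if $10\|y^k\|>t_k\chi_k$ and is kept otherwise. Suppose that the first derivatives are locally Lipschitz and that $\{x^k\}$ and $\{\rho_k\}$ are bounded. Then some cluster point is a KKT point. If $f$ and all $-g_i$ are convex and $h$ is affine, every cluster point solves (1.1).*

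*Proof.* By (2.9), $d^k\ne0$, so the method is well defined. Let $\rho$ be the final penalty, and assume that $\chi_k\ge\epsilon>0$ for large $k$. Then $a_k$ is bounded and $\|y^k\|\le Ct_k\Delta_k$. Hence $\Delta_k$ is halved only finitely often, and eventually $10\|y^k\|\le t_k\chi_k$.

The directions are bounded, so the left side of (2.6) is at most $\theta_\rho(x^k)-tD_k+Ct^2$. Thus $t_k\ge\min\{1,D_k/C\}$, and $t_kD_k\to0$ implies $D_k\to0$. By (2.9), $\|B_kd^k\|\ge\chi_k/2$ for large $k$. Lemma 2.3 now leads to the contradiction (3.3). So $\chi_\rho$ vanishes at some cluster point, and Lemma 3.2 applies.

In the convex case, the zeros of $\chi_\rho$ are exactly the minimizers of $\theta_\rho$. All cluster points have the same value of $\theta_\rho$, so Lemma 3.2 applies to each of them. □

With neither a test nor a bound, convergence can fail. By the *Han–Powell method* we mean the iteration that takes $d^k$ from (1.2), uses (2.6) with $\hat d^k=0$, and updates by (2.7) and (3.4).

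**Proposition 3.6.** *There are a solvable $C^2$ convex program in $\mathbb R^3$ with a Slater point, a feasible $x^0$ and a matrix $B_0\succ0$ with the following property. The Han–Powell method with $\tau=2/5$, any $\sigma\in(0,1)$ and any penalties $\rho_k\ge10$ converges to a feasible point that is not a KKT point. Exact line searches give the same iterates.*

*Proof.* Let $r=2/\sqrt5$. For $j=0,1$ we construct a convex $C^2$ function $\varphi_j\ge0$. On $[r^{k+1},r^k]$, for integers $k\equiv j \pmod 2$, it is the affine interpolant of $u^3$. Its slope there is $\alpha r^{2k}$, where $\alpha=(1-r^3)/(1-r)$.

The chord slope over a gap lies strictly between the two neighbouring slopes, so one gap can be filled smoothly and convexly. Fill the others by the rule $\varphi_j(r^2u)=r^6\varphi_j(u)$, and put $\varphi_j(u)=|u|^3$ for $u\le0$. The scaling makes $\varphi_j$ of class $C^2$ at $0$. Consider

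$$\min\ -x_1\quad\text{s.t.}\quad c_j(x)=x_1+\varphi_j(x_2)+x_3+x_3^2\le0,\quad j=0,1.$$

This program has a Slater point and the solution $(\frac14,0,-\frac12)$. At the origin both constraint gradients equal $(1,0,1)$, so the origin is not a KKT point. We show that the iterates are $x^k=(-r^{3k},r^k,0)$.

*The matrices.* Put

$$S=\operatorname{diag}(r^3,r),\qquad w=(1-r^3,\ r-1)^T,\qquad T=(\tau r^3)^{-1/2}S=\operatorname{diag}(T_1,T_2).$$

Then $x^{k+1}-x^k=(S^kw,0)=:s^k$, $\ 1<T_1<T_2$ and $(T_1T_2)^2=5$. The matrix $M=\sum_{i\ge1}T^{-i}ww^TT^{-i}$ is positive definite and satisfies $TMT=M+ww^T$. Taking determinants gives $w^TM^{-1}w=4$.

We have $M_{ij}=w_iw_jQ_{ij}$ with $Q_{ij}=1/(T_iT_j-1)$. Put

$$\lambda=\frac{Q_{11}-Q_{12}}{Q_{11}-2Q_{12}+Q_{22}}\in(2,3),\qquad p=(\lambda-1,\ \lambda\alpha)^T.$$

Since $\alpha w_2=-w_1$, this choice of $\lambda$ makes $Mp$ a multiple of $w$. From $p^Tw=-w_1$ and $w^TM^{-1}w=4$ we obtain $Mp=-\beta w$ with $\beta=w_1/4$. With $z=(\lambda,0,1-\lambda)^T$, define the positive definite matrices

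$$H_k=\begin{pmatrix}\beta^{-1}T^kMT^k&0\\0&0\end{pmatrix}+zz^T.$$

Take $B_0=H_0^{-1}$. Assume that the method has reached $x^k$ with $B_k=H_k^{-1}$, and let $j\equiv k\pmod2$.

*The direction.* The vector $\nabla f+\lambda\nabla c_j(x^k)=(r^{3k}S^{-k}p,\lambda)$ is orthogonal to $z$. Hence

$$d:=-H_k\big(\nabla f+\lambda\nabla c_j(x^k)\big)=\tau^{-k}s^k.$$

Both constraints vanish at $x^k$, while $\nabla c_j(x^k)^Td=0$ and $\nabla c_{1-j}(x^k)^Td<0$. So $d$ solves (1.2), with multiplier $\lambda$ for $c_j$ and $0$ for $c_{1-j}$.

*The step.* The points $x^k+\xi s^k$ with $0\le\xi\le1$ are feasible, and the merit function decreases there exactly as predicted. For $\xi\ge1$, bound $c_{1-j}$ below by its linearization at $x^{k+1}$. Since $1-r^2=\frac15$ and $\rho_k\ge10$,

$$\theta_{\rho_k}(x^k+\xi s^k)-\theta_{\rho_k}(x^k)\ge w_1r^{3k}\big(-\xi+\rho_k(\xi-1)/5\big)\ge w_1r^{3k}(\xi-2).$$

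Thus $\xi=1$ is the unique minimizer on the ray, and every trial value $\xi\ge5/2$ is rejected. Both line searches return $x^{k+1}$.

*The update.* The gradient of $c_j$ is the same at $x^k$ and $x^{k+1}$. So $y^k=0$ and $\bar y=0.2B_ks^k$. The Sherman–Morrison formula gives

$$B_{k+1}^{-1}=H_k+\frac{4s^k(s^k)^T}{(s^k)^TB_ks^k},\qquad (s^k)^TB_ks^k=4\beta(\tau r^3)^k.$$

Because $M+ww^T=TMT$, this matrix equals $H_{k+1}$. □

## 4. Superlinear Convergence

We return to the algorithm of Section 2. Throughout this section $\rho_k=\rho$ for all large $k$; Theorem 3.3 gives conditions that ensure this. We omit the subscript $\rho$.

Let $x^*$ be a cluster point. It is a KKT point with a multiplier satisfying $\|\lambda^*\|_\infty\le\rho/2$. We assume the following about this one point.

- **(B₁)** The functions $f,g,h$ have Lipschitz second derivatives near $x^*$.
- **(B₂)** The gradients $\nabla c_i(x^*)$, $i\in\mathcal A=\{i:c_i(x^*)=0\}$, are linearly independent.
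- **(B₃)** The matrix $G^*=\nabla^2L(x^*,\lambda^*)$ is positive definite on $\{d:\nabla c_i(x^*)^Td=0,\ i\in\mathcal A_+\}$, where $\mathcal A_+=\{i>l\}\cup\{i\le l:\lambda_i^*>0\}$.

These conditions imply strong regularity of the KKT system [21], and hence the following error bound (see also [9]). For all $(x,\lambda)$ near $(x^*,\lambda^*)$,

$$\|x-x^*\|+\|\lambda-\lambda^*\|\le C\Big(\|\nabla L(x,\lambda)\|+\|h(x)\|+\sum_{i\le l}|\min\{\lambda_i,g_i(x)\}|\Big). \tag{4.1}$$

Let $W^*$ be the matrix $W_k$ formed at $(x^*,\lambda^*)$. It is positive semidefinite, and its kernel is the subspace in (B₃). So $G^*+\bar aW^*\succ0$ for some $\bar a>0$.

Write $E(x)=\theta(x)-\theta(x^*)$, $E_k=E(x^k)$ and $e^k=x^k-x^*$.

**Lemma 4.1.** *For $x$ near $x^*$, problem (2.2) has a unique minimizer $\mu(x)$. It is Lipschitz in $x$, and $\mu(x^*)=\lambda^*$. Moreover,*

$$\|x-x^*\|^2\le CE(x),\qquad C^{-1}E(x)\le\chi(x)^2\le CE(x). \tag{4.2}$$

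*Proof.* A minimizer at $x^*$ is a KKT multiplier, so it equals $\lambda^*$ by (B₂). By compactness, all minimizers tend to $\lambda^*$ as $x\to x^*$.

For $i\notin\mathcal A$, the derivative of the objective in $\mu_i$ is $2\nabla c_i^T\nabla L-\rho c_i$. It is positive near $(x^*,\lambda^*)$, so $\mu_i=0$. In the remaining variables, (2.2) is a uniformly strongly convex quadratic program on a fixed box, with coefficients Lipschitz in $x$. Its solution is therefore unique and Lipschitz.

With $e=x-x^*$, Taylor's formula gives

$$E(x)=\gamma(x,\lambda^*)+\tfrac12e^TG^*e+o(\|e\|^2). \tag{4.3}$$

By (2.1), $\gamma(x,\lambda^*)\ge C^{-1}\sum_{i\in\mathcal A_+}|c_i(x)|$. Near $x^*$ this is at least

$$\frac{\bar a}2\Big(\|h(x)\|^2+\sum_{i\le l}\lambda_i^*g_i(x)^2\Big)=\frac{\bar a}2e^TW^*e+o(\|e\|^2).$$

Hence $\|e\|^2\le CE(x)$. Inserting $\lambda^*$ in (2.2) and using (4.3) then gives $\chi(x)^2\le CE(x)$.

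Conversely, let $\mu=\mu(x)$. Near $x^*$, (2.1) gives $v(x)\le C\chi(x)^2$ and $\mu_i\max\{g_i(x),0\}\le\chi(x)^2$. So (4.1) yields $\|e\|\le C\chi(x)$. Since $L(x^*,\mu)\le\theta(x^*)$,

$$E(x)\le\gamma(x,\mu)+L(x,\mu)-L(x^*,\mu)\le\chi(x)^2+\chi(x)\|e\|+C\|e\|^2\le C\chi(x)^2.\qquad\square$$

Put $G_k=\nabla^2L(x^k,\mu^k)+a_kW_k$ when $x^k$ is near $x^*$.

**Lemma 4.2.** *We have $x^k\to x^*$ and $\sum_ka_k\|s^k\|<\infty$. For large $k$, $\mathcal A_k=\mathcal A$ and*

$$a_k\le C+\ln(1/\chi_k),\qquad\|\hat d^k\|\le C\|d^k\|^2,\qquad\|y^k-G_ks^k\|\le C\|s^k\|^2. \tag{4.4}$$

*Proof.* Eventually $E_k$ decreases strictly to $0$. When $x^k$ is near $x^*$, (2.14) and (4.2) give

$$\|s^k\|\le CE_k^{-3/4}(E_k-E_{k+1})\le C\big(E_k^{1/4}-E_{k+1}^{1/4}\big).$$

So $x^k\to x^*$ by Lemma 3.1.

For large $i\le k$, (4.2) and monotonicity give $\chi_k\le C\chi_i$. Rule (2.8) adds at most $1$, and only when $a_i\le\ln(1/\chi_i)$. This proves the first bound in (4.4). In particular $a_k\le CE_k^{-1/8}$, so

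$$a_k\|s^k\|\le CE_k^{-7/8}(E_k-E_{k+1})\le C\big(E_k^{1/8}-E_{k+1}^{1/8}\big),$$

which is summable.

Since $\|e^k\|\le C\chi_k\to0$, we have $\mathcal A_k=\mathcal A$ for large $k$. By (B₂), system (2.5) is then consistent, and $\|\hat d^k\|\le C\|d^k\|^2$ if $\|d^k\|$ is below a fixed positive number. For longer directions the same bound follows from $\|\hat d^k\|\le\|d^k\|$. Hence $x^{k+1}-x^k=s^k+O(\|s^k\|^2)$, and (B₁) gives the last bound in (4.4). □

The next proof uses the trace and determinant function of Byrd and Nocedal [5], with a reference matrix that changes with $k$. Raising $a_k$ increases this function only logarithmically, while the growth of $a_k$ is controlled by its decrease.

**Lemma 4.3.** *The sequence $\{a_k\}$ is bounded, and $\sum_k\varepsilon_k^2<\infty$.*

*Proof.* Suppose that $a_k\to\infty$. Since $G^*+\bar aW^*\succ0$ and $W_k\succeq0$, for large $k$ we have

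$$C^{-1}I\preceq G_k\preceq Ca_kI. \tag{4.5}$$

By (4.4), $(s^k)^Ty^k>0$ for large $k$, so (2.7) is applied. All sums below start at an index beyond which these facts hold. For $B,G\succ0$ let

$$\Psi(B,G)=\operatorname{tr}(G^{-1}B)-\ln\det(G^{-1}B),\qquad\psi_k=\Psi(B_k,G_k).$$

The inequality $t-\ln t\ge\max\{t/2,|\ln t|\}$ gives

$$\operatorname{tr}(G^{-1}B)\le2\Psi(B,G),\qquad \exp(-\psi_k)\,G_k\preceq B_k\preceq\exp(\psi_k)\,G_k. \tag{4.6}$$

*Effect of the update.* Put $\tilde B=G_k^{-1/2}B_kG_k^{-1/2}$, $\tilde s=G_k^{1/2}s^k$, $\tilde y=G_k^{-1/2}y^k$, and

$$u=\tilde s/\|\tilde s\|,\quad q=u^T\tilde Bu,\quad b=\|\tilde Bu\|^2/q,\quad P_k=(b-q)+(q-1-\ln q).$$

Both parts of $P_k$ are nonnegative. By (4.4) and (4.5), $\|\tilde y-\tilde s\|\le C\|s^k\|\|\tilde s\|$.

The map $y\mapsto\|y\|^2/\tilde s^Ty$ is convex where $\tilde s^Ty>0$. So the update changes $\operatorname{tr}\tilde B$ by at most

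$$-b+\vartheta\|\tilde y\|^2/\tilde s^T\tilde y+(1-\vartheta)b=\vartheta(1-b)+O(\|s^k\|).$$

By concavity of the logarithm, it changes $\ln\det\tilde B$ by

$$\ln\Big(\vartheta\,\frac{\tilde s^T\tilde y}{\tilde s^T\tilde B\tilde s}+1-\vartheta\Big)\ge-\vartheta\ln q-C\|s^k\|.$$

As $\vartheta\ge0.8$, we obtain

$$\Psi(B_{k+1},G_k)\le\psi_k-0.8P_k+C\|s^k\|. \tag{4.7}$$

We also have $\|\tilde Bu-u\|^2=q(b-q)+(q-1)^2$. If $P_k\le1$, then $q$ lies in a fixed compact subset of $(0,\infty)$, and this expression is at most $CP_k$. Thus $\min\{1,\|\tilde Bu-u\|^2\}\le CP_k$ in all cases. By (4.5),

$$\|(B_k-G_k)s^k\|\le Ca_k\|\tilde Bu-u\|\,\|s^k\|.$$

Together with (4.4) and $\varepsilon_k\le1\le a_k$, this shows that every nonexceptional iteration satisfies

$$\varepsilon_k^2/a_k^2\le C\big(P_k+\|s^k\|^2\big). \tag{4.8}$$

*Effect of changing $G_k$.* We have $a_{k+1}\ge a_k$ and $W_{k+1}\succeq0$. Hence (B₁), Lemma 4.1 and (4.5) give $G_{k+1}\succeq(1-\delta_k)G_k$ with $\delta_k=Ca_k\|s^k\|$. By Lemma 4.2, $\sum\delta_k<\infty$, and we may assume $\delta_k\le\frac12$.

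Put $\ell_k=\ln\det G_{k+1}-\ln\det G_k$. Then $\ell_k\ge-2n\delta_k$, so telescoping and (4.5) give

$$\sum_{k<N}|\ell_k|\le C+n\ln a_N.$$

Since $G_{k+1}^{-1}\preceq(1+2\delta_k)G_k^{-1}$, (4.6) yields $\psi_{k+1}\le(1+4\delta_k)\Psi(B_{k+1},G_k)+\ell_k$. By (4.7), the numbers $U_k=\psi_k+0.8\sum_{i<k}P_i$ therefore satisfy

$$U_{k+1}\le(1+4\delta_k)\big(U_k+C\|s^k\|+|\ell_k|\big).$$

The product $\prod(1+4\delta_k)$ converges, and we conclude that

$$\psi_N+0.8\sum_{k<N}P_k\le C(1+\ln a_N). \tag{4.9}$$

*Conclusion.* By (4.5), (4.6) and (4.9), the eigenvalues of $B_k$ lie in $[K_k^{-1},K_k]$, where $K_k=Ca_k^{C}\ge\rho$. The first bound in (4.4) gives $K_k\sqrt{\chi_k}\to0$. By Lemma 2.2, only finitely many iterations are exceptional. Now (2.8), (4.8) and (4.9) give

$$a_N\le C+C\sum_{k<N}P_k\le C(1+\ln a_N),$$

which contradicts $a_N\to\infty$.

So the nondecreasing sequence $\{a_k\}$ is bounded. Since $\chi_k\to0$, the first case of (2.8) applies for all large $k$. Hence $\sum\varepsilon_k^2<\infty$. □

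The limit of $a_k$ may be too small to make $G_k$ positive definite. The final argument does not need it to be.

**Theorem 4.4.** *Suppose that $\{\rho_k\}$ is bounded and that some cluster point $x^*$ satisfies (B₁)–(B₃). Then $x^k\to x^*$. For all large $k$, Step 2 accepts its first solution and $t_k=1$. Moreover, summing over large $k$,*

$$\sum_k\left(\frac{\|x^{k+1}-x^*\|}{\|x^k-x^*\|}\right)^2<\infty .$$

*In particular, the convergence is Q-superlinear.*

*Proof.* Convergence was shown in Lemma 4.2. By Lemma 4.3, eventually $\varepsilon_k<1$ and no iteration is exceptional. So $\Delta=\infty$, $d^k\to0$, and by (4.4)

$$\|(B_k-G_k)d^k\|\le\big(\varepsilon_k+C\|d^k\|\big)\|d^k\|. \tag{4.10}$$

Let $\lambda^k$ be the multiplier in (2.11). The matrices $G_k$ are bounded, so $\nabla L(x^k,\lambda^k)=-B_kd^k\to0$. By (2.12), $\gamma(x^k,\lambda^k)\le D_k\le C\|d^k\|\to0$. Hence $\lambda^k\to\lambda^*$ by (B₂), and eventually $\|\lambda^k\|_\infty<\rho$.

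We now drop the index $k$ and put $z=c(x)+c'(x)d$. The identity $\rho\pi(z)=\lambda^Tz$ forces

$$\min\{\lambda_i,-z_i\}=0\quad(i\le l),\qquad z_i=0\quad(i\in\mathcal A_+). \tag{4.11}$$

*The full step is superlinear.* We absorb the augmentation into the multiplier. Put

$$\tilde\lambda_i=\lambda_i+a\mu_i\nabla c_i(x)^Td\quad(i\le l),\qquad\tilde\lambda_i=\lambda_i+a\nabla c_i(x)^Td\quad(i>l).$$

Then $\tilde\lambda\to\lambda^*$ and $\nabla L(x,\tilde\lambda)=-Bd+aWd$. Taylor's formula, (4.10) and $\|\mu-\lambda^*\|\le C\|e\|$ give

$$\|\nabla L(x+d,\tilde\lambda)\|\le C\big(\varepsilon+\|d\|+\|e\|+\|\tilde\lambda-\lambda^*\|\big)\|d\|.$$

Next, $c(x+d)=z+O(\|d\|^2)$. If $i\le l$ and $\lambda_i^*>0$, then $z_i=0$ and $\tilde\lambda_i>0$. If $i\le l$ and $\lambda_i^*=0$, then $\tilde\lambda_i=\lambda_i+O(\|e\|\|d\|)$. By (4.11), the other terms on the right of (4.1) at $(x+d,\tilde\lambda)$ are therefore $O(\|d\|^2+\|e\|\|d\|)$.

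Apply (4.1), and absorb the term $C\|d\|\|\tilde\lambda-\lambda^*\|$ in the left side. This gives

$$\|e+d\|\le C\big(\varepsilon+\|d\|+\|e\|\big)\|d\|.$$

Consequently $\|d\|/\|e\|\to1$. With $x^+=x+d+\hat d$, (4.4) yields

$$\|x^+-x^*\|\le C(\varepsilon+\|e\|)\|e\|. \tag{4.12}$$

*The full step is accepted.* For large $k$, $\hat d$ solves (2.5) exactly, so $c_i(x^+)=z_i+O(\|d\|^3)$ for $i\in\mathcal A$. The other constraints hold strictly at $x^+$. By (4.11), $\gamma(x^+,\lambda^*)=O(\|d\|^3)$. Hence (4.2), (4.3) and (4.12) give $E(x^+)=o(\|e\|^2)=o(E(x))$.

Now use (2.10) with the multiplier $\lambda^*$, together with $d=-e+o(\|e\|)$ and (4.3):

$$D\le\gamma(x,\lambda^*)+e^TG^*e+o(\|e\|^2)\le(2+o(1))E(x).$$

Since $\sigma<\frac12$, we get $E(x)-E(x^+)\ge\sigma D$ for large $k$. So $t_k=1$ and $x^{k+1}=x^+$.

By (4.12), $\|e^{k+1}\|/\|e^k\|\le C(\varepsilon_k+\|e^k\|)\to0$. In particular $\sum\|e^k\|^2<\infty$, and Lemma 4.3 shows that the ratios are square summable. □

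## References

[1] P.-A. ABSIL, R. MAHONY AND B. ANDREWS, Convergence of the iterates of descent methods for analytic cost functions, *SIAM J. Optim.*, **16** (2005), 531–547.

[2] P.T. BOGGS AND J.W. TOLLE, Sequential quadratic programming, *Acta Numerica*, **4** (1995), 1–51.

[3] J.V. BURKE, F.E. CURTIS AND H. WANG, A sequential quadratic optimization algorithm with rapid infeasibility detection, *SIAM J. Optim.*, **24** (2014), 839–872.

[4] J.V. BURKE AND S.-P. HAN, A robust sequential quadratic programming method, *Math. Programming*, **43** (1989), 277–303.

[5] R.H. BYRD AND J. NOCEDAL, A tool for the analysis of quasi-Newton methods with application to unconstrained minimization, *SIAM J. Numer. Anal.*, **26** (1989), 727–739.

[6] R.H. BYRD AND J. NOCEDAL, An analysis of reduced Hessian methods for constrained optimization, *Math. Programming*, **49** (1991), 285–323.

[7] R.H. BYRD, R.A. TAPIA AND Y. ZHANG, An SQP augmented Lagrangian BFGS algorithm for constrained optimization, *SIAM J. Optim.*, **2** (1992), 210–241.

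[8] Y.-H. DAI, A perfect example for the BFGS method, *Math. Programming*, **138** (2013), 501–530.

[9] F. FACCHINEI, A. FISCHER AND C. KANZOW, On the accurate identification of active constraints, *SIAM J. Optim.*, **9** (1998), 14–32.

[10] R. FLETCHER, *Practical Methods of Optimization*, 2nd ed., Wiley, Chichester, (1987).

[11] S.-P. HAN, A globally convergent method for nonlinear programming, *J. Optim. Theory Appl.*, **22** (1977), 297–309.

[12] D.-H. LI AND M. FUKUSHIMA, A modified BFGS method and its global convergence in nonconvex minimization, *J. Comput. Appl. Math.*, **129** (2001), 15–35.

[13] D.-H. LI AND M. FUKUSHIMA, On the global convergence of the BFGS method for nonconvex unconstrained optimization problems, *SIAM J. Optim.*, **11** (2001), 1054–1064.

[14] T.-W. LIU AND D.-H. LI, A practical update criterion for SQP method, *Optim. Methods Softw.*, **22** (2007), 253–266.

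[15] W.F. MASCARENHAS, The BFGS method with exact line searches fails for non-convex objective functions, *Math. Programming*, **99** (2004), 49–61.

[16] D.Q. MAYNE AND E. POLAK, A superlinearly convergent algorithm for constrained optimization problems, *Math. Programming Stud.*, **16** (1982), 45–61.

[17] F. OZTOPRAK AND R. BYRD, A noise tolerant SQP algorithm for inequality constrained optimization, arXiv:2604.14368, (2026).

[18] M.J.D. POWELL, Some global convergence properties of a variable metric algorithm for minimization without exact line searches, *SIAM-AMS Proc.*, **9** (1976), 53–72.

[19] M.J.D. POWELL, A fast algorithm for nonlinearly constrained optimization calculations, *Lecture Notes in Math.*, **630** (1978), 144–157.

[20] M.J.D. POWELL, The convergence of variable metric methods for nonlinearly constrained optimization calculations, in *Nonlinear Programming 3*, Academic Press, New York, (1978), 27–63.

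[21] S.M. ROBINSON, Strongly regular generalized equations, *Math. Oper. Res.*, **5** (1980), 43–62.

[22] R.A. TAPIA, On secant updates for use in general constrained optimization, *Math. Comp.*, **51** (1988), 181–202.

[23] Z. WAN, Global convergence of a modified SQP method for mathematical programs with inequalities and equalities constraints, *J. Inequal. Pure Appl. Math.*, **5**(2) (2004), Art. 37.

[24] Y. YAMAKAWA AND M. OKA, A stabilized sequential quadratic programming method for degenerate nonlinear optimization problems on Riemannian manifolds, arXiv:2608.13298, (2026).

[25] Y. YUAN, Conditions for convergence of trust region algorithms for nonsmooth optimization, *Math. Programming*, **31** (1985), 220–228.
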